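# A Short Proof of the Conditional Error Bound for Private Uplift Estimation from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ε-ADUM method of Betlei et al. estimates treatment effects from noisy sums and noisy counts over a partition of the feature space. Its main guarantee bounds the mean squared error by a bias term, a variance term and a privacy term, "with probability at least 1 − Δ". We give a short, self-contained proof of this bound for Lipschitz responses on an interval cut into equally populated subintervals. It covers the whole stated range of ε and lowers all three constants. The proof consists of one exact identity and one elementary lemma on a Laplace variable.

The probability clause needs care. What we bound is the mean squared error conditional on an event of probability at least 1 − Δ: the two noisy counts used for the prediction are at least half their true value. We show that the literal alternative, in which the bound holds for a 1 − Δ fraction of noise draws, is false. We also repair that alternative at the cost of logarithmic factors.

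## KEYWORDS

Uplift Modeling, Differential Privacy, Partitioning Estimators, Bias-Variance Trade-off

## 1 INTRODUCTION

### 1.1 Motivations

In a randomized trial on sensitive data, an analyst may see only noisy totals over groups of individuals. Betlei et al. [1] designed ε-ADUM for this situation. It cuts the feature space into $p$ cells and predicts, in each cell, the difference between two private means.

Their main result [1, Corollary 1] concerns $n$ observations of a one-dimensional feature. It asserts that if $\epsilon\ge 8p\log(1/\Delta)/n$, then with probability at least $1-\Delta$ the mean squared error is at most

$$
B=2L^2D_x^2\frac{\beta_\pi^2}{p^2}+4\left(2\sigma^2+L^2D_x^2\right)\frac pn+(24D_y)^2\frac{p^2}{n^2\epsilon^2}.\tag{1}
$$

Here $L^2=L_C^2+L_T^2$, and the other notation is given in Section 2. This bound guides the choice of $p$, so it deserves a precise statement and a proof that is quick to check.

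### 1.2 Related Work

*1.2.1 Uplift from aggregated data.* The presentation in [1] has two stages. A general inequality bounds the non-private error by the biases and variances of the two arms, and a corollary adds the cost of privacy. The five-page paper states both without proof, and we know of no published proof of (1). We use neither statement.

*1.2.2 Partitioning estimators.* Splitting the error of a cell average around the population mean of the cell is classical [2, Chapter 4]. Berrett, Györfi and Walk [3] study partitioning estimators under local privacy.

*1.2.3 Private ratios.* The closest complete arguments concern the clipped private mean of a fixed dataset. Kulesza, Suresh and Wang [4, Lemma 1 and Theorem 1] linearize the ratio and control the remainder with fourth moments and the Cauchy–Schwarz inequality. They treat separately the event that the count falls below half its value. Takakura [5, Appendix A] writes the error exactly as one fraction and then expands its denominator asymptotically. Shoham and Ligett [6] recall that a ratio of Laplace-noised quantities has no moments.

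The exact fraction and the half-count event are thus not new. Our simplification is to center the fraction at the *population* mean of the cell. Approximation, sampling and privacy errors then separate in a single identity. We need no preliminary non-private bound, no expansion and no remainder estimate.

### 1.3 Our contributions

The first two results assume Lipschitz responses bounded by $D_y$, interval cells, and $n/(2p)$ observations per cell and arm.

1. We prove (1), with smaller constants and the same condition on $\epsilon$, for the mean squared error conditional on an explicit event of probability at least $1-\Delta$ (Theorem 1).
2. From the same identity we obtain a bound valid for a $1-\Delta$ fraction of noise draws, with a stronger condition on $\epsilon$ and a logarithmic loss (Corollary 1).
3. We show that (1) itself is false in that second sense. We also show that it fails without interval cells or without equal populations across cells (Section 3).

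## 2 ε-ADUM AND ITS ERROR BOUND

### 2.1 Preliminaries

*2.1.1 Variables and data.* The feature $X$ takes values in a compact convex set $\mathcal K$. The treatment $T\in\{0,1\}$ is independent of $X$, and the outcome is

$$
Y=Tf_1(X)+(1-T)f_0(X)+\xi .
$$

The response functions $f_0,f_1$ are bounded. The variable $\xi$ is centered, has variance $\sigma^2$, and is independent of $(X,T)$. The uplift is $u=f_1-f_0$. The dataset consists of $n$ independent copies of $(X,T,Y)$. In error formulas, $X$ is a fresh test point.

*2.1.2 Space partitioning.* A fixed partition $\pi$ divides $\mathcal K$ into $p$ cells. Assumptions on the number of observations per cell and arm are imposed by conditioning on these $2p$ counts. The outcomes remain independent under this conditioning, and those in cell $G$ and arm $t$ have the law of $Y$ given $X\in G$, $T=t$.

### 2.2 ε-ADUM presentation

Let $\mathrm{Lap}(b)$ be the law with density $e^{-|z|/b}/(2b)$. Its second moment is $2b^2$.

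For each cell and arm, ε-ADUM adds $\mathrm{Lap}(2/\epsilon)$ noise to the count and $\mathrm{Lap}(2D_y/\epsilon)$ noise to the sum of outcomes. It divides the noisy sum by the noisy count. The prediction $\hat u$ on a cell is the treatment ratio minus the control ratio.

The $4p$ noise variables are independent of each other and of everything else, and we denote them collectively by $Z$. The error measure of [1], the Precision in Estimation of Heterogeneous Effects (PEHE), averages over the test point and the data:

$$
\epsilon_{PEHE}(\hat u)=\mathbb E\left[(\hat u(X)-u(X))^2\mid Z\right].
$$

*2.2.1 An exact error decomposition.* Fix a cell $G$ with $m\ge1$ observations in each arm. Let $\bar Y_t$ be the sample mean in arm $t$. Let $\mu_t$ and $s_t^2$ be the mean and variance of $Y$ given $X\in G$, $T=t$. Since $T$ is independent of $X$, we have $\mu_t=\mathbb E[f_t(X)\mid X\in G]$.

After division by $m$, the noisy count is $U_t=1+V_t$ and the noisy sum is $\bar Y_t+D_yW_t$. Here $V_0,V_1,W_0,W_1$ are independent $\mathrm{Lap}(b)$ variables, with $b=2/(m\epsilon)$. Put

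$$
N_t=\frac{D_yW_t-\mu_tV_t}{U_t}.
$$

**Proposition 1.** *Almost surely,*

$$
\mathbb E\left[(\hat u(X)-u(X))^2\mid X\in G,\,Z\right]
=\operatorname{Var}(u(X)\mid X\in G)+\sum_{t=0}^1\frac{s_t^2}{mU_t^2}+(N_1-N_0)^2.\tag{2}
$$

*Proof.* The ratio in arm $t$ equals $\mu_t+(\bar Y_t-\mu_t)/U_t+N_t$. Hence, for $X\in G$,

$$
\hat u(X)-u(X)=\bigl(\mu_1-\mu_0-u(X)\bigr)+\frac{\bar Y_1-\mu_1}{U_1}-\frac{\bar Y_0-\mu_0}{U_0}+(N_1-N_0).
$$

Given $X\in G$ and $Z$, the first three terms are independent and centered, and the last is constant. Their second moments therefore add. ∎

### 2.3 The cost of a noisy count

We use Chebyshev's integral inequality [7]: the mean of a decreasing function under an increasing probability density on a bounded interval is at most its uniform average on that interval.

**Lemma 1.** *Let $b>0$, $V\sim\mathrm{Lap}(b)$ and $U=1+V$. Then*

$$
\mathbb E\left[U^{-2}\mid U\ge\tfrac12\right]\le\tfrac32,
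\qquad
\mathbb E\left[V^2U^{-2}\mid U\ge\tfrac12\right]\le5b^2.
$$

*Proof.* Given $U\ge1$, the two means are at most $1$ and $2b^2$.

Given $\frac12\le U<1$, the density of $U$ is increasing, so the first mean is at most $2\int_{1/2}^1v^{-2}\,dv=2$. The second is at most $4\cdot2b^2$, because $U^{-2}\le4$ and discarding the largest values of $|V|$ lowers its second moment.

The case $\frac12\le U<1$ is no more likely than the case $U\ge1$. The two means are therefore at most $(1+2)/2$ and $(2b^2+8b^2)/2$. ∎

### 2.4 The bias-variance trade-off in the illustrative setting

*2.4.1 Setting.* We work in the setting of [1, Section 2.4.1], spelled out as follows.

- **(A1)** $\mathcal K$ is an interval of length $D_x$, and the cells are intervals of positive length. The ratio of the longest length $h$ to the shortest is $\beta_\pi$.
- **(A2)** Each cell contains $m=n/(2p)$ observations from each arm.
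- **(A3)** $f_0$ and $f_1$ are $L_C$- and $L_T$-Lipschitz respectively, and $|f_0|,|f_1|\le D_y$.

In [1] it is left implicit that the cells are intervals and that "equally populated" applies across cells as well as across arms. Section 3.2 shows that (1) needs both. The bound in (A3) follows from $|Y|\le D_y$, the condition under which $D_y$ bounds the sensitivity of a sum. Our proof also allows unbounded $\xi$.

*2.4.2 PEHE bounding.* Let $A$ be the event that both noisy counts in the cell of the test point are at least $m/2$.

**Theorem 1.** *Assume (A1)–(A3). Let $\Delta\in(0,1)$ and $\epsilon\ge8p\log(1/\Delta)/n$. Then $\mathbb P(A)\ge1-\Delta$, and*

$$
\mathbb E\left[(\hat u(X)-u(X))^2\mid A\right]
\le\frac{L^2h^2}{2}+3\left(2\sigma^2+\frac{L^2h^2}{4}\right)\frac pn+416\,D_y^2\frac{p^2}{n^2\epsilon^2}
\le B.\tag{3}
$$

*The expectation is over the test point, the data and the privacy noise.*

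*Proof.* Here $b=4p/(n\epsilon)$. Each of the two counts falls below $m/2$ with probability $\frac12e^{-1/(2b)}$. Thus $\mathbb P(A^c)\le e^{-n\epsilon/(8p)}\le\Delta$.

Fix a cell $G$. A variable confined to an interval of length $\ell$ is within $\ell/2$ of the midpoint, so its variance is at most $\ell^2/4$. Consequently,

$$
\operatorname{Var}(u(X)\mid X\in G)\le\frac{(L_C+L_T)^2h^2}{4}\le\frac{L^2h^2}{2},
\qquad
s_0^2+s_1^2\le2\sigma^2+\frac{L^2h^2}{4}.\tag{4}
$$

Given $X\in G$, the event $A$ is $\{U_0\ge\frac12,\ U_1\ge\frac12\}$. Write $\mathbb E'$ for expectation conditional on this event. The $W_t$ remain centered and independent of each other and of the $V_t$. Lemma 1 and $|\mu_t|\le D_y$ give

$$
\begin{aligned}
\mathbb E'(N_1-N_0)^2
&=2b^2D_y^2\sum_t\mathbb E'U_t^{-2}+\mathbb E'\left(\frac{\mu_1V_1}{U_1}-\frac{\mu_0V_0}{U_0}\right)^2\\
&\le2D_y^2\sum_t\left(b^2\,\mathbb E'U_t^{-2}+\mathbb E'\,V_t^2U_t^{-2}\right)\le26D_y^2b^2.
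\end{aligned}
$$

Now apply $\mathbb E'$ to (2), using (4) and $\mathbb E'U_t^{-2}\le\frac32$. Since $1/m=2p/n$ and $26b^2=416p^2/(n\epsilon)^2$, this gives the first inequality of (3) on each cell, and hence on average over the cells. The second inequality holds term by term, because $h\le\beta_\pi D_x/p$, $h\le D_x$ and $416\le24^2$. ∎

This completes the proof of the main bound. The condition on $\epsilon$ stated in [1] is exactly the one produced by the union bound for $A$.

*2.4.3 A bound for individual noise draws.* Identity (2) also controls the error without averaging over $Z$.

**Corollary 1.** *Assume (A1)–(A3). Let $\Delta\in(0,1)$, $\lambda=\log(4p/\Delta)$ and $\epsilon\ge16p\lambda/n$. With probability at least $1-\Delta$ over $Z$, $\epsilon_{PEHE}(\hat u)$ is at most the right side of (1) with its last term multiplied by $\lambda^2$.*

*Proof.* With probability at least $1-4pe^{-\lambda}=1-\Delta$, all $4p$ variables $V_t,W_t$ have absolute value at most $b\lambda\le\frac14$. In every cell we then have $U_t\ge\frac34$. It follows that $U_t^{-2}\le2$ and

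$$
|N_1-N_0|\le\tfrac{16}{3}D_yb\lambda\le\frac{24D_y\,p\lambda}{n\epsilon}.
$$

Insert these bounds and (4) into (2), and average over the cells. ∎

*Remark.* With the other parameters fixed and positive, $B$ has order $p^{-2}+p/n+p^2/(n\epsilon)^2$. For $n\epsilon\ge1$, the minimizing $p$ has order $\min\{n^{1/3},\sqrt{n\epsilon}\}$. The order $n\epsilon$ given in [1] for the privacy-dominated regime should therefore read $\sqrt{n\epsilon}$.

## 3 COUNTEREXAMPLES

These examples explain the formulation of Theorem 1 and play no part in its proof. In all of them, $\mathcal K=[0,1]$, $Y\in[0,1]$ and $D_y=1$.

### 3.1 The probability clause

Take $X$ uniform, cells of equal length, and $Y\sim\mathrm{Bernoulli}(\frac12)$ independent of $(X,T)$. Assume (A2). Then $L=0$, $\sigma^2=\frac14$ and $B=1/m+36b^2$.

*3.1.1 The event must involve the test point.* Fix any $\Delta$, $\epsilon$ and $m$ with $m\epsilon\ge4\log(1/\Delta)$, and let $p\to\infty$ with $n=2pm$. The condition on $\epsilon$ holds, and $B$ stays constant. Write $U_{0,G}$ for the variable $U_0$ of cell $G$. By (2),

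$$
\epsilon_{PEHE}(\hat u)\ge\frac1{4m}\cdot\frac1p\sum_GU_{0,G}^{-2}.
$$

The summands are independent and identically distributed. Their mean is infinite, because $U_{0,G}$ has a continuous density that is positive at $0$. By the law of large numbers, $\epsilon_{PEHE}(\hat u)\to\infty$ in probability.

Thus $\mathbb P(\epsilon_{PEHE}(\hat u)\le B)\to0$, and **the literal reading of [1, Corollary 1] is false**, whatever the numerical constants. The mean error conditional on any event determined by $Z$ with probability at least $1-\Delta$ also tends to infinity.

*3.1.2 The noise must be averaged, even in a single cell.* Take $p=1$, $\Delta=10^{-4}$ and $\epsilon=4\log(1/\Delta)/m$. Then $b$ does not depend on $m$, so $B<49b^2$ for large $m$.

The event $\frac12\le U_1\le1$ has probability $(1-\Delta)/2>\frac13$. Given the other three noise variables, with probability $e^{-7}/2$ the variable $W_1$ exceeds $7b$ in absolute value and has the sign of $N_1-N_0-W_1/U_1$. When both events occur, $(N_1-N_0)^2>49b^2$. By (2), the PEHE exceeds $B$ with probability at least $e^{-7}/6>\Delta$.

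### 3.2 The partition

*3.2.1 Cells that are not intervals.* Take $X$ uniform and $Y=TX$. Cut $[0,\frac12)$ into $p$ equal intervals $I_k$, and use the cells $I_k\cup(I_k+\frac12)$, adding the point $1$ to the last. All cells have the same diameter, so $\beta_\pi=1$ as defined in [1].

A function that is constant on cells errs by at least $\frac14$ at one of $x$ and $x+\frac12$. The squared error is therefore at least $\frac1{16}$ with probability at least $\frac12$. Its mean conditional on any event of probability at least $\frac34$ is at least $\frac1{64}$. However, $B\to0$ when $\epsilon=1$ and $m=p\to\infty$.

*3.2.2 Cells with unequal populations.* Take $Y=T$ and two intervals of probabilities $w=10^{-4}$ and $1-w$. Let each arm have $wn/2$ observations in the first and $(1-w)n/2$ in the second. Then $B=2304/(n\epsilon)^2$, while the first cell has $b=4/(wn\epsilon)$.

Let $n\to\infty$ with $\epsilon$ fixed. The error in the first cell, divided by $b$, converges in law to a sum of three independent $\mathrm{Lap}(1)$ variables. By the sign argument of Section 3.1.2, this sum exceeds $1$ in absolute value with probability at least $e^{-1}/2>\frac16$. For large $n$, the squared error thus exceeds $b^2$ with probability at least $w/6$. Conditional on any event of probability at least $1-w/12$, its mean is at least

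$$
\frac{wb^2}{12}=\frac{4}{3w(n\epsilon)^2}>B.
$$

## 4 CONCLUSION

Centering each noisy ratio at its population mean gives an exact formula for the error of ε-ADUM. Under (A1)–(A3), two moment bounds on a single Laplace variable then yield the trade-off of Betlei et al. as a conditional mean squared error bound, with smaller constants and for the full stated range of $\epsilon$. The same bound is false as a high-probability statement about individual noise draws, and the same formula gives a valid replacement with logarithmic losses.
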